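\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\hJ}{\hat J}
\newcommand{\Jo}{J^{\circ}}

\begin{document}
\title{Which Bargaining Powers Make Routing Efficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users of a network may bargain over their routing, with the Nash equilibrium as the disagreement point. Blocq and Orda showed that on parallel links the Nash Bargaining Scheme (NBS) is socially optimal for two users and for identical users, but not in general. We show that a network can restore efficiency for any number $N$ of users by choosing their \emph{bargaining powers}, without money and without knowing the delay functions.

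Consider users with a common objective on parallel links with convex delays. From the demands, the equilibrium costs and a guess of the optimal cost, we construct powers under which the loss of the agreement is at most the error of the guess. The guess zero already gives a Price of Selfishness (PoS) of at most $2$. With $t$ rounds of negotiation, each ending at an NBS, the PoS is at most $1+3^{1-t}$. If the users compete by announcing guesses, it equals $1$.

The same bounds hold in every network with a common source and destination, relative to the cheapest agreement that hurts no user. Against that benchmark we also obtain $1+1/t$ for arbitrary terminals and heterogeneous objectives. Finally, observing the costs is necessary, even on parallel links. For $N\ge4$, every continuous scale-invariant bargaining scheme has worst-case PoS at least $N/8$, and anonymous powers computed from the demands alone give $\Omega(\sqrt N)$.
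\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
The Price of Anarchy \cite{KP99,RT02} measures the loss caused by users who are selfish and also unable to coordinate. Organizations that share a network can often sign contracts, and then only selfishness remains. Blocq and Orda \cite{BO16} proposed to measure the remaining loss by the \emph{Price of Selfishness (PoS)}: the social cost of the Nash Bargaining Scheme (NBS), with the Nash equilibrium as the disagreement point, divided by the optimal cost.

For users with a common objective on parallel links, they proved that the PoS is $1$ if there are two users or if all demands are equal. They also gave an inefficient example with three users. For general $N$, they showed that bargaining improves on an inefficient equilibrium, but not by how much. They named other solution concepts, unequal bargaining powers and general topologies as directions for further study.

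Behind these directions lies a design question: \emph{can bargaining be made efficient for any number of users, and what must the network know in order to make it so?} The difficulty is the absence of money. A user with little at stake has as much say as any other. It may insist on a tiny improvement of its own delay that is very expensive for the rest.

We consider a network that does not know the delay functions and does not dictate routes. Its only instrument is the weight of each user in the negotiation. Every user keeps its veto. We show that this instrument suffices, provided that the network observes what the users pay at the equilibrium.

\subsection{Previous Work}
The routing game is that of Orda, Rom and Shimkin \cite{ORS93}. La and Anantharam \cite{LA02} showed that on parallel links the optimal flow can be divided so that no user pays more than at the equilibrium. A strict version, for delays that depend on residual capacity, appears in \cite{BO16}. In \cite{BO13}, the proportional division of the optimum is shown to be stable against coalitions with worst-case expectations. These results exhibit good agreements. They do not bound the cost of the agreement that $N$ bargaining users select.

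The NBS is due to Nash \cite{Nash50}, and its version with unequal powers to Harsanyi and Selten \cite{HS72} and Kalai \cite{Kalai77}. Under regularity conditions, the powers can be realized as the probabilities with which the users are invited to make offers \cite{BHP10}. The optimality condition of the NBS is weighted proportional fairness \cite{KMT98}. Bertsimas, Farias and Trichakis \cite{BFT11} use this condition to bound the loss of the symmetric solution, with a guarantee that deteriorates as $N$ grows. The effect of rescaling individual costs on efficiency measures in traffic is studied in \cite{Shilov25}.

We borrow three further ideas. Our capped cost vector is the weighted constrained equal awards rule for claims problems \cite{Thomson03}, and we reach it by the classical equalizing transfers of majorization theory. Our announcement game is in the spirit of Moulin's auction \cite{Moulin84}. The telescoping argument of Section~\ref{sec:het} is the one used for the Arimoto--Blahut algorithm \cite{Arimoto72,Blahut72} and for proportional response dynamics \cite{BDX11}.

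\subsection{Our Contribution}
Let $\Jo$ be the social cost of the cheapest agreement under which no user pays more than at the equilibrium. No voluntary agreement can do better. For users with a common objective on parallel links with convex delays, $\Jo$ is the social optimum, so the bounds below are bounds on the PoS.

Our main construction fixes a target delay and gives each user a power equal to its equilibrium cost in excess of that target. The resulting family of powers has one parameter and does not involve the delay functions. The results are as follows.

\begin{itemize}
\item For users with a common objective and common terminals, in any topology, the powers built from a guess $M$ of $\Jo$ yield a social cost of at most $\Jo+|M-\Jo|$ (Theorem~\ref{thm:main}). In particular, powers proportional to the equilibrium costs yield at most $2\Jo$.
\item In the same setting, $t$ rounds yield at most $(1+3^{1-t})\Jo$ (Theorem~\ref{thm:rounds}). If the users announce the guesses, every equilibrium of the announcement game yields exactly $\Jo$ (Theorem~\ref{thm:announce}). Here and below, each negotiation is assumed to end at an NBS.
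\item For arbitrary terminals and objectives, using the gains of one round as the powers of the next yields at most $(1+1/t)\Jo$ (Theorem~\ref{thm:het}). In this generality, no choice of powers based on demands and equilibrium costs has a one-round constant below $2$. With a common objective on parallel links, no anonymous choice has one below $4/3$ (Theorem~\ref{thm:oneround}).
\item With a common objective on parallel links and $N\ge4$, every continuous scale-invariant scheme has worst-case PoS at least $N/8$. Anonymous powers that depend only on the demands give $\Omega(\sqrt N)$ (Theorem~\ref{thm:blind}).
\end{itemize}

To our knowledge, these are the first guarantees for Nash-bargained routing that hold for arbitrary demands and are independent of both $N$ and the delay functions.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:hom} and~\ref{sec:het} treat homogeneous and heterogeneous costs. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

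\section{Model and Game Theoretic Formulations}\label{sec:model}

\subsection{Model}
The set of users is $\cN=\{1,\dots,N\}$, with $N\ge2$. User $i$ splits a demand $r^i>0$ over a finite set of paths, and $R=\sum_i r^i$. Its flow on link $l$ is $f^i_l$, and the load of the link is $f_l=\sum_i f^i_l$. A \emph{profile} specifies the routing of all users. We consider three settings, each a special case of the preceding one.

\begin{itemize}
\item \emph{General costs.} The cost $J^i$ of user $i$ is any lower semicontinuous function of the profile with values in $[0,\infty]$.
\item \emph{Homogeneous costs.} All users have the same set of paths, and $J^i=\sum_l f^i_lT_l(f_l)$. Each delay function $T_l$ is continuous with values in $[0,\infty]$, and $0\cdot\infty=0$.
\item \emph{Parallel links.} Costs are homogeneous and every path is a single link. Each $T_l$ is finite at $0$. Where finite, it is strictly increasing, convex and continuously differentiable.
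\end{itemize}

The last setting includes M/M/1 delays. It is the homogeneous model of \cite{BO16} without their Assumption H5, which requires all delays to be one function of the residual capacity. Our upper bounds therefore apply to their model. The networks in our lower bounds do not satisfy H5.

For a vector $g$ indexed by users, we write $g_{sys}=\sum_i g^i$. We also write $x^+=\max\{x,0\}$.

\subsection{Game Theoretic Formulation}
\subsubsection{Noncooperative game}
We assume that there is a Nash Equilibrium Point (NEP) with finite costs, and we fix one. Its flows are $\hat f^i_l$ and its cost vector is $\hJ$. On parallel links the NEP is unique \cite{ORS93}. With $\hat T_l=T_l(\hat f_l)$, its Karush--Kuhn--Tucker (KKT) conditions state that there are numbers $\lambda^i$ with
\begin{equation}\label{eq:kkt}
\hat f^i_l\,T_l'(\hat f_l)=(\lambda^i-\hat T_l)^+\quad\text{for all } i,l.
\end{equation}

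\subsubsection{Cooperative game}
As in \cite{BO16}, an \emph{agreement} is a lottery over finitely many profiles. We identify it with its vector $g$ of expected costs. It is \emph{individually rational} if $g\le\hJ$, and its \emph{gain vector} is $\hJ-g$. The \emph{gain set} is
\[
U=\{u\ge0:\ u\le\hJ-g\text{ for some agreement }g\}.
\]
This set is convex and bounded. It is also closed. Indeed, by Carath\'eodory's theorem $N+1$ profiles suffice in a lottery, and the expected costs are lower semicontinuous on the compact set of such lotteries.

Let $E$ be the set of users $i$ for which some $u\in U$ has $u^i>0$. By convexity, some point of $U$ is positive on all of $E$.

\begin{definition}
Let $w\ge0$ be a vector of \emph{bargaining powers}, and let $I=\{i\in E:w^i>0\}$. An \emph{NBS with powers $w$} is an individually rational agreement whose gain vector maximizes $\prod_{i\in I}(u^i)^{w^i}$ over $U$.
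\end{definition}

Only the ratios of the powers matter. Equal powers give the scheme of \cite{BO16} when $E=\cN$. If some powers vanish, the maximizer need not be unique. Our upper bounds hold for every maximizer.

A \emph{mediator}, who represents the network, chooses the powers. It observes the demands, the equilibrium costs and the expected costs of the agreements reached. When several negotiations take place, we assume that each ends at an NBS for its own powers, with the same disagreement point $\hJ$. Thus we do not model users who distort one negotiation in order to influence another.

\subsection{System Optimization}
Let $J^*$ be the minimal social cost of a profile, and let
\[
\Jo=\hJ_{sys}-\max_{u\in U}u_{sys}
\]
be the minimal social cost of an individually rational agreement. The next lemma is known \cite{LA02,BO16}. We include a short proof under our assumptions.

\begin{lemma}\label{lem:par}
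On parallel links, some optimal profile is individually rational. Hence $\Jo=J^*$.
\end{lemma}
\begin{IEEEproof}
Let $f^*_l$ be the optimal loads and $T^*_l=T_l(f^*_l)$. The marginal cost $m_l(x)=T_l(x)+xT_l'(x)$ is strictly increasing. By optimality, there is a $\mu$ with $m_l(f^*_l)\ge\mu$, with equality if $f^*_l>0$. Thus $f^*_l$ maximizes $x(\mu-T_l(x))$ over $x\ge0$.

Fix $\tau\le\mu$ and let $A=\{l:\hat T_l<\tau\}$. We claim that
\begin{equation}\label{eq:prefix}
\sum_{l\in A}f^*_l\le\sum_{l\in A}\hat f_l .
\end{equation}
Otherwise there are links $l\in A$ and $e\notin A$ with $\hat f_l<f^*_l$ and $\hat f_e>f^*_e$. Then $m_l(\hat f_l)<\mu<m_e(\hat f_e)$. By \eqref{eq:kkt}, the marginal cost of a link with equilibrium delay $x$ is $H(x)=x+\sum_i(\lambda^i-x)^+$, and $H$ is nonincreasing for $x\le\max_i\lambda^i$. Since $e$ is used at the NEP, $\hat T_l<\hat T_e\le\max_i\lambda^i$. Hence $m_l(\hat f_l)\ge m_e(\hat f_e)$, a contradiction.

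Sum the inequalities $f^*_l(\mu-T^*_l)\ge\hat f_l(\mu-\hat T_l)$ over $A$, and subtract $\mu-\tau$ times \eqref{eq:prefix}. This gives
\begin{equation}\label{eq:tail}
\sum_l f^*_l(\tau-T^*_l)^+\ge\sum_l\hat f_l(\tau-\hat T_l)^+ .
\end{equation}

Let $S$ be a nonempty set of users with total demand $x$. Let $\phi(x)$ be the cost of the $x$ units of the optimal flow that have the lowest delays, and let $\tau$ be the largest of these delays. Then $\tau\le\mu$, and by \eqref{eq:tail},
\begin{align}
\phi(x)&=\tau x-\sum_l f^*_l(\tau-T^*_l)^+\nonumber\\
&\le\tau x-\sum_l\hat f_l(\tau-\hat T_l)^+\le\sum_{i\in S}\hJ^i .\label{eq:lorenz}
\end{align}

The cost vectors of the profiles with loads $f^*$ form a polytope. Suppose that none of them is at most $\hJ$. By separation, there is a $\beta\ge0$ with $\beta\cdot g>\beta\cdot\hJ$ for all $g$ in the polytope. Number the users so that $\beta^1\ge\dots\ge\beta^N$, and assign the optimal flow to them in this order, lowest delays first. By \eqref{eq:lorenz}, the resulting costs satisfy $\sum_{i\le j}g^i\le\sum_{i\le j}\hJ^i$ for every $j$. Summation by parts gives $\beta\cdot g\le\beta\cdot\hJ$, a contradiction.
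\end{IEEEproof}

\subsection{The Price of Selfishness}
The PoS of a bargaining procedure in a given game is $g_{sys}/J^*$, where $g$ is its worst outcome. We state upper bounds in terms of $\Jo$. On parallel links they bound the PoS, by Lemma~\ref{lem:par}. In other settings, the additional factor $\Jo/J^*$ is incurred by every individually rational agreement.

\section{Homogeneous Costs}\label{sec:hom}
The plan is to regard the powers as a prediction of the optimal gains. The first lemma bounds the loss of the NBS by the error of this prediction. The second shows that, with homogeneous costs, an optimal gain vector can be predicted from a single number.

\begin{lemma}\label{lem:hell}
With general costs, let $u$ be the gain vector of an NBS with powers $w$. Every $v\in U$ satisfies
\begin{equation}\label{eq:foc}
\sum_{i\in I}w^i\frac{v^i}{u^i}\le\sum_{i\in I}w^i
\end{equation}
and
\begin{equation}\label{eq:hell}
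v_{sys}-u_{sys}\le\sum_{i\in\cN}\big(\sqrt{w^i}-\sqrt{v^i}\big)^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The maximal product is positive, so $u^i>0$ on $I$. The derivative of $\sum_{i\in I}w^i\ln u^i$ in the direction $v-u$ is nonpositive, which is \eqref{eq:foc}.

For $i\in I$ we have $u^i+w^iv^i/u^i\ge2\sqrt{w^iv^i}$. For $i\notin I$ we have $w^iv^i=0$. Summing and applying \eqref{eq:foc} gives
\[
u_{sys}+w_{sys}\ge2\sum_{i\in\cN}\sqrt{w^iv^i},
\]
which is \eqref{eq:hell}.
\end{IEEEproof}

\begin{definition}\label{def:target}
Given a \emph{target} $M\in[0,\hJ_{sys}]$, choose $\theta\ge0$ such that $\sum_i\min\{\hJ^i,\theta r^i\}=M$. The \emph{capped cost vector} and the \emph{target powers} are
\[
h^i(M)=\min\{\hJ^i,\theta r^i\},\qquad w^i(M)=(\hJ^i-\theta r^i)^+ .
\]
\end{definition}

Both vectors are determined by $M$, the demands and $\hJ$. They satisfy $w(M)=\hJ-h(M)$, and each $h^i(M)$ is nondecreasing in $M$.

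\begin{lemma}\label{lem:cap}
With homogeneous costs, if $g$ is an individually rational agreement, then so is $h(g_{sys})$.
\end{lemma}
\begin{IEEEproof}
Let $a^i=g^i/r^i$, and consider two users with $a^i<a^j$. Let $0\le x\le\min\{r^i,r^j\}$. In every profile of the lottery, exchange a fraction $x/r^i$ of each path flow of $i$ for a fraction $x/r^j$ of each path flow of $j$. The demands are still met and no load changes. A cost of $x(a^j-a^i)$ moves from $j$ to $i$.

The two averages become equal at $x=r^ir^j/(r^i+r^j)$, which is an admissible value. Hence we can make any transfer from $j$ to $i$ that does not reverse the order of their averages.

Let $h=h(g_{sys})$, with threshold $\theta$. If $g\ne h$, there are users with $g^i<h^i$ and $g^j>h^j$. We have $h^i\le\theta r^i$. Since $h^j<g^j\le\hJ^j$, we also have $h^j=\theta r^j$. Transfer $\min\{h^i-g^i,\ g^j-h^j\}$ from $j$ to $i$. This is possible, because afterwards $a^i\le\theta\le a^j$. The new agreement is individually rational, has the same social cost, and agrees with $h$ in at least one more coordinate. Repeating this step leads to $h$.
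\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
With homogeneous costs, for every target $M\in[0,\hJ_{sys}]$, every NBS $g$ with powers $w(M)$ satisfies
\begin{equation}\label{eq:main}
g_{sys}\le\Jo+|M-\Jo| .
\end{equation}
Moreover:
\begin{enumerate}
\item The target is met, that is, $g_{sys}\le M$, if and only if $M\ge\Jo$.
\item If $M=\Jo$, then $g=h(\Jo)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:cap}, the vector $v=w(\Jo)$ belongs to $U$. Apply \eqref{eq:hell} and the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ to obtain
\[
g_{sys}-\Jo\le\sum_i|h^i(M)-h^i(\Jo)| .
\]
The differences $h^i(M)-h^i(\Jo)$ are all nonnegative or all nonpositive, so the sum equals $|M-\Jo|$. This proves \eqref{eq:main}.

If $M\ge\Jo$, then \eqref{eq:main} reads $g_{sys}\le M$. If $M<\Jo$, then $g_{sys}\ge\Jo>M$. This proves the first claim.

Let $M=\Jo$, so that $w=v$, and let $u=\hJ-g$. Then $I=\{i:v^i>0\}$ and $u_{sys}\le v_{sys}$. By \eqref{eq:foc},
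\[
\sum_{i\in I}\frac{(u^i-v^i)^2}{u^i}+\sum_{i\notin I}u^i\le u_{sys}-2v_{sys}+v_{sys}\le0 .
\]
Hence $u=v$, which proves the second claim.
\end{IEEEproof}

The target $M=0$ requires no knowledge of the optimum.

\begin{corollary}\label{cor:two}
On parallel links, for any number of users and any demands, the NBS with powers $w^i=\hJ^i$ has $PoS\le2$.
\end{corollary}

These powers are easy to measure. When $T_l$ is a mean delay, Little's law identifies $\hJ^i$ with the mean number of packets of user $i$ inside the network. Thus each user is weighted by its share of the backlog.

\subsection{Repeated Negotiation}
By Theorem~\ref{thm:main}, an agreement reveals on which side of $\Jo$ its target lies. This allows the mediator to search for $\Jo$.

\begin{theorem}\label{thm:rounds}
With homogeneous costs, a mediator that observes the demands, $\hJ$ and the social cost of each agreement can choose targets so that, for every $t\ge1$, the cheapest of the first $t$ agreements costs at most $(1+3^{1-t})\Jo$. On parallel links, $PoS\le1+3^{1-t}$.
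\end{theorem}
\begin{IEEEproof}
The mediator maintains an interval $[A,B]$ that contains $\Jo$, where $B$ is the cost of the cheapest agreement so far. The first target is $0$. If the resulting cost is $C$, then \eqref{eq:main} allows $[A,B]=[C/2,C]$, whose length is at most $\Jo$.

Each later target is $M=A+(B-A)/3$. Let $C$ be the resulting cost. If $C\le M$, the new interval is $[A,C]$, of length at most $(B-A)/3$.

If $C>M$, then $M<\Jo$, and \eqref{eq:main} gives $\Jo\ge(C+M)/2$. The new endpoints are $A'=(C+M)/2$ and $B'=\min\{B,C\}$, and
\[
B'-A'\le\frac{B'-M}{2}\le\frac{B-M}{2}=\frac{B-A}{3}.
\]
After $t$ rounds, therefore, $B-\Jo\le B-A\le3^{1-t}\Jo$.
\end{IEEEproof}

For example, six rounds bring any parallel links system within half a percent of its optimum.

\subsection{Competing Targets}
If the users know the game, the search can be left to them. In the \emph{announcement game}, each user names a target in $[0,\hJ_{sys}]$. The mediator tries the named targets in increasing order, each with its target powers, and adopts the first agreement that meets its target. If there is none, the NEP is played.

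\begin{theorem}\label{thm:announce}
With homogeneous costs, the announcement game has a pure equilibrium in which a single negotiation takes place. In every equilibrium, pure or mixed, the outcome has social cost $\Jo$ with probability $1$. On parallel links, $PoS=1$.
\end{theorem}
\begin{IEEEproof}
Suppose that some user names $\Jo$. By Theorem~\ref{thm:main}, every lower target is missed, and the target $\Jo$ is met by the agreement $h(\Jo)$. So each user can force the outcome $h(\Jo)$, whatever the others name. In particular, if all users name $\Jo$, no single deviation changes the outcome.

In any equilibrium, the expected cost of user $i$ is therefore at most $h^i(\Jo)$, and the expected social cost is at most $\Jo$. Every outcome is individually rational, and so costs at least $\Jo$. The claim follows.
\end{IEEEproof}

\section{Heterogeneous Costs}\label{sec:het}
When users have different terminals or objectives, the exchanges of Lemma~\ref{lem:cap} are unavailable, and the mediator must predict the whole gain vector. The previous agreement can serve as that prediction.

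\begin{definition}
In \emph{gain-proportional renegotiation}, the powers in the first round are the equilibrium costs. In each later round, the power of a user is its gain in the preceding round.
\end{definition}

\begin{theorem}\label{thm:het}
With general costs, the agreement in round $t$ of gain-proportional renegotiation has social cost at most $(1+1/t)\Jo$.
\end{theorem}
\begin{IEEEproof}
Let $v\in U$ have the maximal total gain $\Delta=\hJ_{sys}-\Jo$. If $\Delta=0$ there is nothing to prove, so let $\Delta>0$.

Let $u_s$ be the gain vector in round $s$, and put $u_0=\hJ$. Write $S_s=\sum_i u^i_s$. Round $s$ uses the powers $u_{s-1}$. Costs are nonnegative, so $u_0$ is positive on $E$. By induction, so is every $u_s$.

For $s\ge1$, apply \eqref{eq:hell} to round $s+1$, with $u_s$ as the comparison point. This gives $S_s\le S_{s+1}$.

The numbers $q^i=v^i/\Delta$ form a probability distribution on $E$. Jensen's inequality and \eqref{eq:foc} give
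\[
\sum_{i\in E}q^i\ln\frac{u^i_{s-1}}{u^i_s}
\le\ln\sum_{i\in E}q^i\frac{u^i_{s-1}}{u^i_s}
\le\ln\frac{S_{s-1}}{\Delta}.
\]
Sum over $s=1,\dots,t+1$. The left side telescopes to a nonnegative number, since $u_{t+1}\le u_0$. Using $S_1\le\dots\le S_t$, we obtain
\[
0\le\ln\frac{\hJ_{sys}}{\Delta}+t\ln\frac{S_t}{\Delta}.
\]
The social cost in round $t$ exceeds $\Jo$ by
\[
\Delta-S_t\le\Delta\ln\frac{\Delta}{S_t}
\le\frac{\Delta}{t}\ln\Big(1+\frac{\Jo}{\Delta}\Big)\le\frac{\Jo}{t},
\]
as claimed.
\end{IEEEproof}

In \cite{BO16}, the PoS of heterogeneous users is shown to be unbounded by an example in which $\Jo=\hJ_{sys}$. Theorem~\ref{thm:het} shows that, with suitable powers, the gap between $\Jo$ and $J^*$ is the only source of unbounded loss.

\section{Lower Bounds}\label{sec:lower}

\subsection{A Family of Networks}
All our lower bounds come from one construction. It has $k\ge1$ \emph{small} users of demand $1$ and $n\ge3$ \emph{large} users of demand $2$, so $R=k+2n$. For a parameter $c>0$, the equilibrium costs will be
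\begin{equation}\label{eq:data}
\hJ^i=c\ \text{ (small)},\qquad \hJ^i=2c+1\ \text{ (large)}.
\end{equation}
Let $\zeta:[0,\infty)\to[0,c]$ be concave, nondecreasing and piecewise linear, with $\zeta(0)=0$ and $0<\zeta'(0)\le R/2$. Let $\cC_\zeta$ be the set of vectors $g$ for which there are vectors $y,\pi\ge0$ with
\begin{equation}\label{eq:limit}
\begin{aligned}
g^i&\ge r^i\big(c-\zeta(y^i)\big)+\pi^i\quad\text{for all }i,\\
\pi_{sys}&\ge2+\sum_i r^iy^i .
\end{aligned}
\end{equation}
In words, the delay of user $i$ can be lowered by $\zeta(y^i)$ at a price of $y^i$ per unit of demand, and the bill can be placed on any of the users.

The set $\cC_\zeta$ is closed and convex. Put $U_\zeta=\{u\ge0:\hJ-u\in\cC_\zeta\}$. This set contains a positive vector: take all $y^i$ small and positive, and divide the bill equally among the large users.

\begin{lemma}\label{lem:real}
There is a sequence of parallel links games with exactly these demands and the equilibrium costs \eqref{eq:data}, whose gain sets converge to $U_\zeta$ in the Hausdorff metric. Their optimal costs converge to $\min_{g\in\cC_\zeta}g_{sys}$.
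\end{lemma}
\begin{IEEEproof}
Let $K\ge2$ tend to infinity, and put $D=1-n/(KR)$. There are $R$ \emph{ordinary} links $l$ and two further links $p$ and $q$, with delays
\begin{align*}
T_l(x)&=c-\zeta\big(2K(D-x)^+\big)+RK(x-D)^+,\\
T_p(x)&=c+\big(K+K(K-1)(x-n/K)\big)^+,\\
T_q(x)&=c+2K .
\end{align*}
These functions are nonnegative, nondecreasing and convex.

\emph{Smoothing.} Add $x/K$ to $T_q$. For any other link with delay $T$, let $x_0=D$ if it is ordinary and $x_0=n/K$ if it is $p$. For a small $\eta>0$, take the maximum of three functions: $T(x)-\eta(R+1-x)$, $\eta x$, and the right tangent of $T$ at $x_0$. This maximum is nonnegative, strictly increasing and convex, and it equals the tangent near $x_0$. Extend it affinely to the left and average it over a small symmetric window.

The result is an admissible delay function. At $x_0$ it has the value and the right slope of $T$. We may take it within $1/K$ of $T$ on $[0,R]$. Smoothing thus changes all costs by $O(1/K)$.

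\emph{The equilibrium.} Let each small user send $1/R$ on every ordinary link. Let each large user send $1/K$ on $p$ and $(2-1/K)/R$ on every ordinary link. The loads are $D$ on ordinary links and $n/K$ on $p$.

On the ordinary links and on $p$, the marginal cost is $c+K$ for a small user and $c+2K-1$ for a large user. On $q$ it is $c+2K$. Hence this profile is the NEP, and its costs are \eqref{eq:data}. In the remaining steps we compute with the delays before smoothing.

\emph{Every agreement lies in $\cC_\zeta$.} By convexity it suffices to consider a profile. For an ordinary link let $y_l=2K(D-f_l)^+$, and put $y^i=\sum_l f^i_ly_l/r^i$. Sums over $l$ in this step run over the ordinary links. Write
\[
J^i=cr^i-\sum_l f^i_l\zeta(y_l)+\pi^i ,
\]
where $\pi^i\ge0$ collects the remaining terms of the delays. Concavity of $\zeta$ and $\zeta(0)=0$ give the first line of \eqref{eq:limit}. Also $\sum_i r^iy^i\le\sum_l y_l$, because $f_l\le1$ whenever $y_l>0$.

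Let $z=Kf_p$ and $\psi(z)=z\big(1+(1-1/K)(z-n)\big)^+$. Since $DR\ge2$ and the loads sum to $RD+n/K$,
\begin{align*}
\pi_{sys}&\ge2K\Big(\sum_l(f_l-D)^++f_q\Big)+\psi(z)\\
&=\sum_l y_l+2(n-z)+\psi(z).
\end{align*}
It remains to check that $2(n-z)+\psi(z)\ge2$. This is clear for $z\le n-1$. For $z=n-d$ with $0\le d\le1$, we have $\psi(z)\ge2(1-d)$. For $z\ge n$, we have $\psi(z)\ge z+\frac32(z-n)$, so the expression is at least $n$.

\emph{Every point of $\cC_\zeta$ is approached or improved upon.} Fix $y$ and $\pi$. We may assume equality in the second line of \eqref{eq:limit}. Reserve $r^i$ ordinary links for user $i$, each with load $D-y^i/(2K)$. Give $p$ the load $n/K-1/(K-1)$, at which its delay is $c$. The load left for $q$ is $(\pi_{sys}+O(1/K))/(2K)$. Divide it among the users in proportion to $\pi$.

Each user places as much as possible of its remaining demand on its own links. What is left is $O(1/K)$, and it fills the remaining room on links of delay at most $c$. User $i$ then pays at most $r^i(c-\zeta(y^i))+\pi^i+O(1/K)$.

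The last two steps prove the claim on optimal costs. They also show that all limit points of the gain sets lie in $U_\zeta$, and that every positive point of $U_\zeta$ is a limit of points of the gain sets. Positive points are dense in $U_\zeta$, and all the sets lie in one bounded box. Hausdorff convergence follows.
\end{IEEEproof}

When gain sets converge to a set with a positive vector, limit points of maximizers of the Nash product are maximizers on the limit set. Maximizers also commute with rescaling the coordinates. We may therefore prove lower bounds by computing in $U_\zeta$, or in limits of rescaled copies of it.

In our first choice of $\zeta$, the small users gain little from what is spent on them. For $b>0$, let $P_b$ be the set of $u\ge0$ with $u_{sys}\le n-2$, with $u^i\le1$ for large users and with $u^i\le b$ for small users.

\begin{lemma}\label{lem:stuck}
Let $\zeta(y)=\alpha\min\{y,b\}$, where $0<\alpha<1$ and $\alpha b\le c$. Let $U'$ be obtained from $U_\zeta$ by dividing the gains of the small users by $\alpha$. Then
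\[
P_b\subseteq U'\subseteq(1+2\alpha b)P_b,
\]
and $u_{sys}\le n-2$ on $U'$. The optimal cost in $\cC_\zeta$ is $cR+2$.
\end{lemma}
\begin{IEEEproof}
Given $u\in P_b$, take $(y^i,\pi^i)=(u^i,0)$ for small users and $(y^i,\pi^i)=(0,1-u^i)$ for large users. This satisfies \eqref{eq:limit}, so $u\in U'$.

Conversely, let $u\in U'$. A small user has $u^i\le b$ and $u^i\le y^i-\pi^i$. A large user has $u^i\le1+2\alpha b$ and $u^i\le1+2y^i-\pi^i$. Summing and using \eqref{eq:limit} gives $u_{sys}\le n-2$.

Finally, $\zeta(y)\le y$ gives $g_{sys}\ge cR+2$ on $\cC_\zeta$, and $y=0$ attains this value.
\end{IEEEproof}

The next lemma shows that the small users can be given too much power, and also too little.

\begin{lemma}\label{lem:two}
Fix $k,n,c$ and powers that sum to $1$ and are equal among the large users. Let $W$ be the total power of the small users. Let $\Pi$ be the supremum of the PoS over parallel links games with these demands and the equilibrium costs \eqref{eq:data}. Then
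\begin{equation}\label{eq:much}
\Pi\ge1+\frac{W(n-2)}{cR+2}.
\end{equation}
If $W<1$, then for all $0<\delta<c$ and $\sigma\ge1$,
\begin{equation}\label{eq:little}
\Pi\ge\frac{\min\Big\{\delta(2n\sigma+k),\ ck-\dfrac{\sigma n(2c+1)W}{1-W}\Big\}}{\delta R+2+2c}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For \eqref{eq:much} we may assume $W>0$. Apply Lemma~\ref{lem:stuck} with $b=n$, and let $\alpha\to0$. Consider a maximizer on $P_n$, with totals $x$ for the large users and $z>0$ for the small users. For small $\eta>0$, multiplying the large coordinates by $1-\eta$ and the small ones by $1+\eta x/z$ keeps the point in $P_n$. Optimality therefore gives $Wx\le(1-W)z$, so $x\le(1-W)(n-2)$.

The actual gains of the small users vanish with $\alpha$. The social cost thus tends to $cR+n-x\ge cR+2+W(n-2)$, which proves \eqref{eq:much}.

For \eqref{eq:little}, let $\zeta$ have slope $R/2$ until it reaches $c-\delta$, then slope $1/\sigma$ until it reaches $c$, and then slope $0$. Taking all $y^i=2(c-\delta)/R$ shows that the optimal cost is at most $\delta R+2+2c$. Let $u=\hJ-g$ be a maximizer on $U_\zeta$, with $y,\pi$ as in \eqref{eq:limit}. There are two cases.

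\emph{Case 1: $g^i=0$ for all large users.} Then $y^i\ge\sigma\delta$ for each of them. Moreover, $c-\zeta(y)+y\ge\delta$ for all $y\ge0$. Hence
\[
g_{sys}\ge\sum_i r^i\big(c-\zeta(y^i)+y^i\big)\ge\delta(2n\sigma+k).
\]

\emph{Case 2: $g^i>0$ for some large user $i$.} Then its constraint in \eqref{eq:limit} is slack, or $\pi^i>0$, or $\zeta$ has slope at least $1/\sigma$ to the right of $y^i$. In each event, for any small user $j$ and small $\eta>0$, we can lower $g^i$ by $\eta$ and raise $g^j$ by $\sigma\eta$ within $\cC_\zeta$.

If $u^j>0$, optimality gives $w^i/u^i\le\sigma w^j/u^j$. Thus $u^j\le\sigma w^ju^i/w^i$, and this also holds if $u^j=0$. Now $u^i\le2c+1$ and $w^i=(1-W)/n$. So the small users together gain at most $\sigma n(2c+1)W/(1-W)$ from their equilibrium cost of $ck$. This proves \eqref{eq:little}.
\end{IEEEproof}

\subsection{Schemes That Do Not Observe Costs}
Consider compact convex subsets of $\mathbb R^N_+$ that are closed downward in $\mathbb R^N_+$ and contain a positive vector. A \emph{bargaining scheme} $\Phi$ selects a gain vector $\Phi(U)\in U$ from each such set. It is \emph{scale-invariant} if it commutes with multiplying the coordinates by positive constants; this is Nash's invariance axiom. It is \emph{continuous} if it is continuous in the Hausdorff metric. Examples are the NBS with any fixed positive powers and the Kalai--Smorodinsky solution \cite{KS75}.

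A \emph{power rule} computes a nonzero vector of powers from observed data. It is \emph{anonymous} if users with equal data receive equal powers.

\begin{theorem}\label{thm:blind}
On parallel links with $N\ge4$ users:
\begin{enumerate}
\item Every continuous scale-invariant bargaining scheme has worst-case PoS at least $N/8$.
\item For every anonymous power rule that depends only on the demands, the NBS has worst-case PoS $\Omega(\sqrt N)$. For powers proportional to the demands, it is $\Omega(N)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Let $n=\lfloor N/2\rfloor+1$ and $k=N-n$. The set
\[
P_1=\{u\in[0,1]^N:u_{sys}\le n-2\}
\]
does not depend on which users are large. Let the large users be the $n$ users with the smallest coordinates in $\Phi(P_1)$. These coordinates sum to at most $n(n-2)/N$.

Apply Lemmas~\ref{lem:real} and~\ref{lem:stuck} with $b=1$ and $c=\alpha\to0$. We obtain games whose rescaled gain sets tend to $P_1$ and whose optimal costs tend to $2$. By invariance and continuity, the rescaled gains selected by $\Phi$ tend to $\Phi(P_1)$. The limiting social cost is at least $n-n(n-2)/N$. The limiting PoS is therefore at least
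\[
\frac{n(N+2-n)}{2N}>\frac N8 .
\]

2) Let $N\ge144$, $n=\lfloor N/2\rfloor$ and $k=\lceil N/2\rceil$. The rule determines $W$ independently of $c$. If $W\ge N^{-1/2}$, then \eqref{eq:much} with $c=1/R$ gives $\Pi\ge1+W(n-2)/3=\Omega(\sqrt N)$. For powers proportional to the demands, $W\ge1/3$, and the same bound is $\Omega(N)$.

If $W<N^{-1/2}$, apply \eqref{eq:little} with $c=1$, $\delta=1/R$ and $\sigma=\sqrt N/12$. The denominator is $5$. The two terms in the numerator are at least $\sigma/2$ and $k-n/2\ge N/4$, respectively.
\end{IEEEproof}

\subsection{Schemes That Observe Costs}
The next theorem shows that one negotiation based on the equilibrium cannot guarantee optimality.

\begin{theorem}\label{thm:oneround}
Consider a single NBS whose powers are computed by a rule from the demands and the equilibrium costs.
\begin{enumerate}
\item If the rule is anonymous, the supremum of its PoS over all parallel links games is at least $4/3$.
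\item For every rule and every $N\ge4$, the supremum of $g_{sys}/\Jo$ over games with general costs is at least $2-3/N$. This holds already for parallel links with user-specific delay functions.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Let $k=4n$ and $c=n^{-1/3}$, so that $R=6n$, and let $n\to\infty$. If $W\ge2c$, then \eqref{eq:much} gives $\Pi\ge4/3-o(1)$.

If $W<2c$, apply \eqref{eq:little} with $\delta=n^{-2/3}$ and a fixed $\sigma\in(1,2)$. The first term in the numerator is $(2\sigma+4)n^{1/3}$. The second is at least $(4-2\sigma-o(1))n^{2/3}$. The denominator is $6n^{1/3}+O(1)$. In both cases, then, $\Pi\ge(\sigma+2)/3-o(1)$. Let $\sigma\to2$.

2) Let $k=1$, $n=N-1$ and $s=N-3$. As in the proof of Theorem~\ref{thm:blind}, take a game whose set of relative gains $(u^i/\hJ^i)_i$ is arbitrarily close to $P_1=\{u\in[0,1]^N:u_{sys}\le s\}$.

Let $w$ be the powers that the rule assigns to these demands when all equilibrium costs equal $1$. Fix an NBS with powers $w$, and let $A$ consist of the $s$ users with the smallest relative gains in it. Their relative gains sum to at most $s^2/N+o(1)$.

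Replace the cost $J^i$ by $J^i/\hJ^i$ for $i\in A$, and by $1-\eta+\eta J^i/\hJ^i$ for $i\notin A$, where $\eta\to0$. This applies a positive affine transformation to the delay functions of each user. The equilibrium profile is unchanged, and all equilibrium costs now equal $1$. So the rule chooses $w$, and the agreement we fixed is still an NBS.

Its social cost is at least $N-s^2/N-o(1)$. The indicator vector of $A$ lies in $P_1$, so $\Jo\le N-s+o(1)$. The ratio is at least $1+s/N-o(1)=2-3/N-o(1)$.
\end{IEEEproof}

We end by checking that our analysis of the two simplest rules is essentially tight.

\begin{proposition}\label{prop:tight}
On parallel links, the constant $2$ in Corollary~\ref{cor:two} is tight. Round $t$ of gain-proportional renegotiation has worst-case PoS at least $1+1/(et)$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:stuck} with $n=m^2$, $k=m^3$, $b=c=1/m^2$ and a fixed $\alpha$. The optimal cost is $m+4$.

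For positive powers that sum to $1$, the unique maximizer on the simplex $\{u\ge0:u_{sys}\le n-2\}$ is $(n-2)w$. If this point lies in $P_b$, it is also the maximizer on $U'$. This is the case in the first round. Each renegotiation then multiplies the ratio of a small power to a large power by $\alpha$. The small powers decrease and the large powers stay below $1/n$, so the point lies in $P_b$ in every round. The maximizers are unique and positive, so the rounds in the games of Lemma~\ref{lem:real} converge to these rounds.

The total power $W_t$ of the small users in round $t$ satisfies $W_t/(1-W_t)=\alpha^{t-1}m/(m^2+2)$. The social cost exceeds the optimum by $(1-\alpha)(n-2)W_t$. As $m\to\infty$, the PoS tends to $1+(1-\alpha)\alpha^{t-1}$. For $t=1$, let $\alpha\to0$. For $t\ge2$, take $\alpha=1-1/t$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
The efficiency of bargained routing depends on what the bargaining powers reflect. On parallel links with convex delays, no continuous scale-invariant scheme has a bounded Price of Selfishness, and neither does the NBS with any anonymous weighting by demand. Weighting users by their equilibrium costs bounds it by $2$. Weighting them by their costs in excess of the right target removes the loss entirely. That target can be approached at a geometric rate by renegotiation, or obtained exactly from competing announcements.

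This suggests a design guideline: a network that hosts negotiations should distribute influence according to backlog rather than traffic volume. In any topology and for any objectives, doing so gives an agreement within a factor of $2$ of the best one that all users would accept.

Several questions remain open. On parallel links, the best one-round constant for anonymous rules lies between $4/3$ and $2$. We do not know the best possible dependence on the number of rounds, and in particular whether heterogeneous users admit geometric convergence independent of $N$. It is also open how much is lost when users bargain in one round with an eye on their powers in the next.

\end{document}
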